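# Sharp Overlap and Ordering Laws for the Spectral Certificate of Block Matrix Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic factor of iterative block matrix inversion (IBMI) on a symmetric positive definite (SPD) matrix $A$ is $\rho(M)^2$, where $M$ is the return matrix of the sweep. Enlarging or reordering the update blocks can make this factor worse. We determine the largest possible loss for each fixed number $K\ge3$ of blocks. If the smallest block complement has $r$ indices, the gap $1-\rho(M)$ can shrink by a factor of order $\min\{r^{1-2/K},\kappa_2(A)\}$ and no more, with constants depending on $K$.

A single added index attains this order. It can turn an overlapping sweep that is exact after $r+1$ repetitions into one with gap $O(r^{-(1-2/K)})$. For suitable ill-conditioned matrices, the loss $r^{1-2/K}$ also occurs when one index is added to a nonoverlapping partition. For $K\ge4$, it occurs simultaneously for every reordering of that partition other than a rotation or reversal.

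When the dimension is unrestricted and $K\ge3$, rotation and reversal impose the only constraints on the certificate. Every table of factors in $[0,1)$ with these symmetries, indexed by orderings and finitely many nested overlap levels, is realized by one SPD matrix.

**Keywords:** iterative block matrix inversion, return operator, overlap, block Gauss–Seidel, finite termination, numerical range

## 1 Introduction

Iterative block matrix inversion [1] approximates the inverse of an SPD matrix by sweeping through a family of index blocks. Nguyen [2] showed that its asymptotic factor can be computed in advance from a return matrix, and proposed this certificate for comparing overlaps and orderings. That paper proves that more overlap never hurts a two-block sweep. It also gives a three-block example in which enlarging a block raises the return spectral radius from about $0.006$ to about $0.030$. Both sweeps in the example are very fast. This leaves a quantitative question: *how much* can a larger block, or a different order, slow the iteration?

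Let $A=A^\top\succ0$ have order $n$. Let $\mathcal I=(I_1,\dots,I_K)$ be an ordered cover of $[n]$ by nonempty proper blocks, with complements $J_k$ and return matrix $M$. Throughout, $K\ge3$, and

$$g(\mathcal I):=1-\rho(M),\qquad r(\mathcal I):=\min_k|J_k|,\qquad \alpha:=1-\frac2K .$$

For small gaps, the asymptotic number of sweeps per digit of accuracy is proportional to $1/g$. Call $\mathcal I'$ a *redesign* of $\mathcal I$ if it is obtained by enlarging any number of blocks, keeping them proper, and then permuting them. Our main estimate is

$$g(\mathcal I)\le 12K^5\min\{r(\mathcal I)^{\alpha},\kappa_2(A)\}\;g(\mathcal I') \tag{1}$$

for every redesign. For each fixed $K$, it is sharp up to a constant. The worst loss thus grows like $r^{1/3}$ for three blocks and like $r^{1/2}$ for four.

The exponent has a geometric origin. The transfers between consecutive complements form an operator whose numerical range lies in the regular $K$-gon, and $\alpha\pi$ is the interior angle of that polygon.

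***Contributions and scope.*** Section 3 proves (1). The remaining results are the following.

1. For suitable matrices, adding one index to a partition into $K$ blocks of size $m$ shrinks the gap by a factor of at least $m^\alpha/K$. For $K\ge4$, every reordering other than a rotation or reversal causes a loss of the same order (Theorem 4.2). This is also a statement about block Gauss–Seidel.
2. Every nilpotency index $r+1\ge3$ occurs for overlapping sweeps, already with three blocks. Whether indices above two occur was left open in [2, Section 8 and Appendix A]. One added index reduces the gap of these sweeps from $1$ to $O(r^{-\alpha})$ (Theorem 5.2).
3. In unrestricted dimension, the factors over all orderings and nested overlap levels can be prescribed arbitrarily in $[0,1)$, subject only to rotation and reversal (Theorem 6.2).

These are worst-case results about asymptotic factors in exact arithmetic. We do not optimize the dependence of the constants on $K$.

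***Relation to prior work.*** The energy norm of a sweep is described by the Xu–Zikatanov identity [3], and its dependence on ordering is studied in [4, 5]. Norm estimates bound the spectral gap from below. A comparison such as (1) also needs an upper bound. In Hilbert space, Badea, Grivaux and Müller [6] characterized positivity of the gap by an order-independent Friedrichs number. Related qualitative results for blocked Gibbs samplers appear in [7]. Theorem 3.3 is a quantitative finite-dimensional form of that characterization, with the optimal power of $r$.

For M-matrices, comparison theorems in weighted maximum norms favor more overlap [8]. Examples in which larger blocks increase the spectral radius are given in [2] and, for Gaussian Gibbs samplers, by Roberts and Sahu [9]. We know of no earlier determination of the size of this effect. Theorem 6.2 extends the realization theorem [2, Theorem 8.4], which treats objectives that are additive over the edges of a cycle. The classical analytic tools are credited where they are used.

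## 2 Energy projections and an order-independent parameter

Write $H=A^{-1}$, let $E_S$ be the coordinate embedding of $S\subseteq[n]$, and let $V_S=\operatorname{range}(E_S)$. We denote the identity by $\mathrm{Id}$, the all-ones vector by $\mathbf 1$, and the numerical range by $\operatorname{num}(\cdot)$. Set $\omega=e^{2\pi i/K}$.

### 2.1 The return certificate

We use the following facts from [2, Sections 2 and 3]. For a block $I$ with complement $J$, the matrix $Q_I=HE_JH_{JJ}^{-1}E_J^\top$ is the $A$-orthogonal projector with kernel $V_I$. Put

$$Q_k=Q_{I_k},\qquad P_k=\mathrm{Id}-Q_k,\qquad Q=Q_K\cdots Q_1 .$$

A sweep acts on the inverse error by $\mathcal L(E)=QEQ^\top$. With

$$B=H_{J_KJ_K}^{-1}H_{J_KJ_{K-1}}\cdots H_{J_2J_2}^{-1}H_{J_2J_1}H_{J_1J_1}^{-1},\qquad M=H_{J_1J_K}B, \tag{2}$$

one has

$$\rho(\mathcal L)=\rho(Q)^2=\rho(M)^2,\qquad Q^s=HE_{J_K}BM^{s-1}E_{J_1}^\top\quad(s\ge1). \tag{3}$$

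For a permutation $\sigma$, write $\mathcal I_\sigma=(I_{\sigma(1)},\dots,I_{\sigma(K)})$. Two orders are *equivalent* if they differ by a rotation, possibly combined with reversal. Rotating a product preserves its spectrum, and reversing a product of orthogonal projectors gives its adjoint. Equivalent orders therefore have the same factor. For $K=3$, all orders are equivalent.

### 2.2 Elementary sweep estimates

Define

$$\delta(\mathcal I):=\min_{\|x\|_A=1}\sum_{k=1}^K\|P_kx\|_A^2 .$$

This is the smallest eigenvalue of the additive Schwarz operator $\sum_kP_k$. It equals $(K-1)(1-c)$, where $c$ is the Friedrichs number of [6]. It does not depend on the order, and it cannot decrease when a block is enlarged.

The next estimates are of standard type [3, 6, 10]. We prove them to fix the constants.

**Lemma 2.1** (Sweep estimates). *For every ordered cover:*

*(a) $g\ge1-\|Q\|_A\ge\delta/(K(K+1))$;*

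*(b) every eigenvalue $\lambda$ of $Q$ satisfies $|1-\lambda|\le(K+1)(1-|\lambda|)$;*

*(c) $\delta\ge1/\kappa_2(A)$;*

*(d) $\|Q^s\|_A\ge(1-s\delta)/(1+s\delta)$ for all $s\ge1$.*

*Proof* Unmarked norms and inner products are those of $A$. For a unit vector $x\in\mathbb C^n$, set $x_0=x$, $x_k=Q_kx_{k-1}$, and $d_k=x_{k-1}-x_k$. Then $d_k\perp x_k$ and $\sum_k\|d_k\|^2=1-\|Qx\|^2$.

(a) Since $x_k\in\operatorname{range}(Q_k)$, we have $\|P_kx\|^2\le\|x-x_k\|^2\le k\sum_l\|d_l\|^2$. Summing over $k$ gives
$$\delta\le\tfrac12K(K+1)(1-\|Qx\|^2)\le K(K+1)(1-\|Qx\|).$$

(b) If $Qx=\lambda x$, then $1-\lambda=\sum_k\langle d_k,x-x_k\rangle=\sum_{l\le k}\langle d_k,d_l\rangle$. Hence
$$|1-\lambda|\le\tfrac12(K+1)\sum_k\|d_k\|^2=\tfrac12(K+1)(1-|\lambda|^2)\le(K+1)(1-|\lambda|).$$

(c) With $y=Ax$, we have $\|P_kx\|^2=y_{I_k}^*A_{I_kI_k}^{-1}y_{I_k}$. Because the blocks cover $[n]$, the sum of these terms is at least $\|y\|_2^2/\lambda_{\max}(A)\ge1/\kappa_2(A)$.

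(d) Let $x$ attain $\delta$, and put $a=\|Q^sx\|<1$. A correction $d$ made by block $k$ satisfies $\langle d,x\rangle=\langle d,P_kx\rangle$. Cauchy–Schwarz over all $sK$ corrections gives
$$1-a\le|\langle x-Q^sx,x\rangle|\le\big((1-a^2)\,s\delta\big)^{1/2}.$$
Thus $1-a\le(1+a)s\delta$. □

## 3 An upper bound for the effect of overlap and ordering

To prove (1), we bound $g$ from above in terms of $\delta$. This amounts to showing that a vector which is nearly fixed by all the projectors forces an eigenvalue near the unit circle.

### 3.1 Norm and spectral radius in a sector

Let $\Omega=\{z\ne0:|\arg z|<\alpha\pi/2\}$. We use the theorem of Crouzeix and Palencia [11]: if $f$ is holomorphic near $\operatorname{num}(R)$, then

$$\|f(R)\|\le(1+\sqrt2)\max_{\operatorname{num}(R)}|f|. \tag{4}$$

Estimating a matrix through an annihilating Blaschke product is a known device [12]. The link between the opening of a sector and eigenvalue summability is classical for compact operators [13].

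**Lemma 3.1** (Sectorial norm bound). *Let $R$ act on a finite-dimensional complex inner-product space. Suppose that $\operatorname{num}(R)\subseteq\overline\Omega$ and that the minimal polynomial of $R$ has degree at most $d$. Then*
$$\|R\|\le5(2d)^\alpha\rho(R).$$

*Proof* Replacing $R$ by $R+\eta\,\mathrm{Id}$ and letting $\eta\downarrow0$, we may assume that $\operatorname{num}(R)\subset\Omega$. Put $p=1/\alpha>1$ and $\varrho=\rho(R)$. The map $z\mapsto z^p$ takes $\Omega$ onto the right half-plane. Let $s_j$ run through the roots of the minimal polynomial, with multiplicity, and define

$$b_j(z)=\frac{z^p-s_j^p}{z^p+\overline{s_j^p}},\qquad b=\prod_jb_j,\qquad f(z)=z(1-b(z)).$$

Then $|b_j|<1$ on $\Omega$. Also $b(R)=0$, so $f(R)=R$.

Set $z_0=(2d)^\alpha\varrho$. For $|z|\le z_0$, we have $|f(z)|\le2z_0$. For $|z|\ge z_0$, we have $|z|^p\ge2\varrho^p$, and so

$$|1-b(z)|\le\sum_j|1-b_j(z)|\le\frac{2d\varrho^p}{|z|^p-\varrho^p}\le\frac{2z_0^p}{|z|^p}.$$

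Since $p>1$, this again gives $|f(z)|\le2z_0$. Now apply (4) and $2(1+\sqrt2)<5$. □

### 3.2 The cyclic transfer operator

Let $\mathcal W_k\subseteq\mathbb C^n$ be the range of $Q_k$, with the $A$-inner product. On $\mathcal W_1\oplus\dots\oplus\mathcal W_K$, define

$$(Cy)_k=Q_ky_{k-1},$$

with indices taken modulo $K$. The polygon in the next lemma also appears in the description of cyclic products of inner products [14].

**Lemma 3.2** (Polygonal numerical range). *The operator $C$ satisfies*
$$\operatorname{num}(\mathrm{Id}-C)\subseteq\overline\Omega,\qquad \rho(C)^K=\rho(Q).$$
*Its minimal polynomial has degree at most $K(r+1)$, where $r=r(\mathcal I)$.*

*Proof* We have $\langle Cy,y\rangle=\sum_k\langle y_{k-1},y_k\rangle_A$. This is the quadratic form of the cyclic shift on $(\mathbb C^n)^K$, which is unitary with eigenvalues $\omega^j$. Therefore $\operatorname{num}(C)$ lies in the polygon with vertices $\omega^j$. Its angle at $1$ is $\alpha\pi$, which proves the inclusion.

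The operator $C^K$ is block diagonal. Its $k$th block is the restriction to $\mathcal W_k$ of the rotated sweep $Q_k\cdots Q_1Q_K\cdots Q_{k+1}$, whose range lies in $\mathcal W_k$. Each block thus has spectral radius $\rho(Q)$ and rank at most $r$.

Finally, the range of $C^K$ is $C$-invariant and has dimension at most $Kr$. If $\chi$ is the characteristic polynomial of $C$ on this range, then $\chi(C)C^K=0$. □

**Theorem 3.3** (Two-sided gap estimate). *Every ordered cover with $K\ge3$ blocks satisfies*

$$\frac{\delta}{K(K+1)}\le g\le9K^3r^\alpha\delta .$$

*Proof* The lower bound is Lemma 2.1(a). For the upper bound, we may assume $\delta\le1$, since $g\le1$.

Set $T=\mathrm{Id}-C$ and $R=T^{-1}$. The identity $\langle Ry,y\rangle=\overline{\langle TRy,Ry\rangle}$ shows that $\operatorname{num}(R)\subseteq\overline\Omega$. The minimal polynomials of $R$ and $C$ have the same degree. Moreover, $g=1-\rho(C)^K\le K(1-\rho(C))$, so $\rho(R)\le K/g$. Lemmas 3.1 and 3.2 give

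$$\|R\|\le5\big(2K(r+1)\big)^\alpha\,\frac Kg\le\frac{20K^2r^\alpha}{g}. \tag{5}$$

We next bound $\|R\|$ from below. The Hermitian part $T_0$ of $T$ satisfies

$$\langle T_0y,y\rangle=\tfrac12\sum_k\|y_k-y_{k-1}\|_A^2 .$$

It is positive definite because $\bigcap_k\mathcal W_k=\{0\}$. By the sector inclusion, $T=T_0^{1/2}(\mathrm{Id}+iT_1)T_0^{1/2}$, where $T_1$ is Hermitian and $\|T_1\|\le\cot(\pi/K)$. Hence $\|\mathrm{Id}+iT_1\|\le1/\sin(\pi/K)$. Using $\langle T_0Ry,Ry\rangle=\operatorname{Re}\langle y,Ry\rangle$, we obtain for every $y$

$$\|y\|^4=|\langle TRy,y\rangle|^2\le\frac{\langle T_0Ry,Ry\rangle\langle T_0y,y\rangle}{\sin^2(\pi/K)}\le\frac{\|R\|\,\|y\|^2\langle T_0y,y\rangle}{\sin^2(\pi/K)} .$$

Choose a unit vector $x$ attaining $\delta$, and take $y_k=Q_kx$. Then $\|y\|^2=K-\delta\ge2K/3$. Since $y_k-y_{k-1}=P_{k-1}x-P_kx$, we also have $\langle T_0y,y\rangle\le2\delta$. For $K\ge3$, $\sin^2(\pi/K)\ge27/(4K^2)$. Therefore

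$$\|R\|\ge\frac{9}{4K\delta}.$$

Together with (5), this gives $g\le(80/9)K^3r^\alpha\delta$. □

**Corollary 3.4** (Largest loss under redesign). *Inequality (1) holds for every redesign $\mathcal I'$ of $\mathcal I$.*

*Proof* Lemma 2.1(a) gives $\delta(\mathcal I)\le\delta(\mathcal I')\le K(K+1)g(\mathcal I')$. Combine this with $g(\mathcal I)\le9K^3r^\alpha\delta(\mathcal I)$ and with $g(\mathcal I)\le1\le\kappa_2(A)\delta(\mathcal I)$. Then use $K+1\le4K/3$. □

## 4 Sharpness for nonoverlapping blocks

For an ordered partition, $Q$ is the block Gauss–Seidel matrix. Let $L(A)$ retain those blocks of $A$ whose column block is visited no later than their row block. Then

$$Q=\mathrm{Id}-L(A)^{-1}A. \tag{6}$$

We first show that one index of overlap can reproduce the effect of merging two blocks.

**Lemma 4.1** (One index reproduces a merge). *Let $(I_1,\dots,I_K)$ be a partition, and let $\lambda$ be a real eigenvalue of the sweep over $(I_1\cup I_2,I_3,\dots,I_K)$. After an orthogonal change of coordinates within $I_2$, there is an index $i\in I_2$ such that $\lambda$ is an eigenvalue of the sweep over $(I_1\cup\{i\},I_2,\dots,I_K)$. The change of coordinates preserves $g(\mathcal I_\sigma)$ for every $\sigma$.*

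*Proof* Let $x$ be a real eigenvector. Write its $A$-orthogonal projection onto $V_{I_1\cup I_2}$ as $v_1+v_2$, with $v_k\in V_{I_k}$. Choose an orthogonal matrix $O$ acting only on $I_2$ such that $O^\top v_2$ is a multiple of a coordinate vector $e_i$, $i\in I_2$. Replace $A$ by $O^\top AO$ and $x$ by $O^\top x$. This conjugates $Q_{I_1\cup I_2}$ and every $Q_k$ by $O$.

The projection of $x$ onto $V_{I_1\cup I_2}$ now lies in the smaller space $V_{I_1\cup\{i\}}$. Therefore $Q_{I_1\cup\{i\}}x=Q_{I_1\cup I_2}x$. This vector is $A$-orthogonal to $V_{I_2}$, so $Q_2$ fixes it. The two sweeps thus agree on $x$. □

**Theorem 4.2** (Extremal partitions). *For each $K\ge3$ there is $c_K>0$ with the following property. For every $m\ge1$, there exist an SPD matrix of order $Km$, a partition $\mathcal I$ into $K$ blocks of size $m$, and an index $i\in I_2$ such that*

$$g(\mathcal I)\ge\frac{m^\alpha}{K}\;g(I_1\cup\{i\},I_2,\dots,I_K). \tag{7}$$

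*If $K\ge4$, every order $\sigma$ that is not equivalent to $(1,\dots,K)$ also satisfies*

$$g(\mathcal I)\ge c_K\,m^\alpha\,g(\mathcal I_\sigma). \tag{8}$$

*Proof* **Step 1: a fractional summation matrix.** Let $N$ be the $m\times m$ lower shift, and set

$$S=(\mathrm{Id}-N)^{-\alpha}=\sum_{j=0}^{m-1}\binom{j+\alpha-1}{j}N^j,\qquad S_\pm=\tfrac12(S\pm S^\top).$$

The only eigenvalue of $S$ is $1$. The entries of $S$ are nonnegative, and those of $S_+$ are positive. For $x\in\mathbb C^m$,

$$x^*Sx=\lim_{t\uparrow1}\frac1{2\pi}\int_0^{2\pi}(1-te^{i\theta})^{-\alpha}\Big|\sum_jx_je^{ij\theta}\Big|^2d\theta\in\overline\Omega .$$

Consequently,

$$S_+-i\tan(\pi/K)\,S_-\succeq0 . \tag{9}$$

The number $\mathbf 1^\top S\mathbf 1$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Since $1+\alpha/j\ge(1+1/j)^\alpha$,

$$\rho(S_+)\ge\frac{\mathbf 1^\top S\mathbf 1}{m}=\prod_{j=2}^m\Big(1+\frac\alpha j\Big)\ge\Big(\frac{m+1}2\Big)^\alpha>\frac{m^\alpha}2 . \tag{10}$$

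**Step 2: the SPD matrix.** Define a $K\times K$ block matrix by

$$(A_0)_{kl}=\cos\frac{2\pi(k-l)}K\;S_++\sin\frac{2\pi(k-l)}K\,\tan\frac\pi K\;S_- ,$$

and let $\mathcal I$ be the corresponding partition. The matrix $A_0$ is the entrywise real part of the Kronecker product of $(\omega^{k-l})_{k,l}$ with the matrix in (9). Hence $A_0\succeq0$.

Put $U=K^{-1/2}\,\mathbf 1\otimes\mathrm{Id}_m$ and $\Pi=UU^\top$. Since $\sum_l\omega^l=0$, we have $A_0\Pi=0$. For $\varepsilon>0$, set

$$A_\varepsilon=A_0+\varepsilon(\mathrm{Id}-\Pi)+\varepsilon^2\Pi\succ0 .$$

This matrix equals $\varepsilon^2\mathrm{Id}$ on the range of $\Pi$ and is at least $\varepsilon\,\mathrm{Id}$ on its orthogonal complement. Therefore $\varepsilon^2A_\varepsilon^{-1}\to\Pi$ as $\varepsilon\to0$.

**Step 3: the slow eigenvalues.** Fix an ordered partition whose parts are unions of the $I_k$, and let $Q_\varepsilon$ be its sweep for $A_\varepsilon$. By (6),

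$$\varepsilon^2(\mathrm{Id}-Q_\varepsilon)^{-1}=\varepsilon^2A_\varepsilon^{-1}L(A_\varepsilon)\longrightarrow\Pi L(A_0).$$

The nonzero eigenvalues of the limit, with algebraic multiplicities, are those of

$$F:=U^\top L(A_0)U .$$

Suppose that $F$ has positive entries. By Perron's theorem, $\rho(F)$ is a simple eigenvalue, and a simple real eigenvalue stays real under small real perturbations. For small $\varepsilon$, the sweep $Q_\varepsilon$ then has a real eigenvalue

$$\lambda_\varepsilon=1-\frac{\varepsilon^2}{\rho(F)}+o(\varepsilon^2). \tag{11}$$

**Step 4: dependence on the order.** For an order $\sigma$, put $\zeta_a=\omega^{\sigma(a)}$. These numbers have modulus one and sum to zero. Hence $\zeta_a=\sum_{q=1}^{K-1}\gamma_q\omega^{qa}$ with $\sum_q|\gamma_q|^2=1$. Their partial sums are $\sum_q\gamma_q(\omega^{qa}-1)/(1-\omega^{-q})$, so

$$\sum_{a\ge b}\zeta_a\overline{\zeta_b}=K\sum_q\frac{|\gamma_q|^2}{1-\omega^q}=\frac K2\Big(1+i\sum_q|\gamma_q|^2\cot\frac{\pi q}K\Big).$$

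The matrix $F$ for the order $\sigma$ is therefore

$$F_\sigma=\frac1K\sum_{a\ge b}(A_0)_{\sigma(a)\sigma(b)}=\tfrac12(S_++t_\sigma S_-),\qquad t_\sigma=\tan\frac\pi K\sum_q|\gamma_q|^2\cot\frac{\pi q}K .$$

Here $|t_\sigma|\le1$. Equality requires that $\gamma$ be supported only at $q=1$ or only at $q=K-1$. This means $\sigma(a)\equiv\pm a+\text{const}\pmod K$, so that $\sigma$ is equivalent to the natural order.

For the natural order, $F=S/2$. Thus $m$ eigenvalues of $Q_\varepsilon$ equal $1-2\varepsilon^2+o(\varepsilon^2)$, and all the others satisfy $|1-\lambda|/\varepsilon^2\to\infty$. By Lemma 2.1(b), the latter also satisfy $(1-|\lambda|)/\varepsilon^2\to\infty$. Hence

$$g(\mathcal I)=2\varepsilon^2+o(\varepsilon^2). \tag{12}$$

For an inequivalent order, we have the entrywise inequality

$$F_\sigma=\tfrac14\big((1+t_\sigma)S+(1-t_\sigma)S^\top\big)\ge\tfrac12(1-|t_\sigma|)S_+>0 .$$

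By monotonicity of the Perron root and (10)–(12),

$$\liminf_{\varepsilon\to0}\frac{g(\mathcal I)}{g(\mathcal I_\sigma)}\ge2\rho(F_\sigma)>\tfrac12(1-|t_\sigma|)\,m^\alpha .$$

For $K\ge4$, let $c_K$ be the minimum of $(1-|t_\sigma|)/2$ over the inequivalent orders. Then (8) holds for all small $\varepsilon$.

**Step 5: overlap.** Put $c=\cos(2\pi/K)$. Since $\sin(2\pi/K)\tan(\pi/K)=1-c$, we have $(A_0)_{12}=(c-1)S+S_+$. Merging $I_1$ and $I_2$ adds this block to $L(A_0)$. For the merged partition, entrywise,

$$F=\frac1K\Big[\Big(\frac K2+c-1\Big)S+S_+\Big]\ge\frac{S_+}K ,$$

because $K/2+c-1$ is zero for $K=3$ and positive for $K\ge4$. By (10)–(12), the merged sweep has a real eigenvalue $\lambda_\varepsilon$ with

$$\frac{g(\mathcal I)}{1-\lambda_\varepsilon}\longrightarrow2\rho(F)>\frac{m^\alpha}K .$$

Fix a sufficiently small $\varepsilon$ and apply Lemma 4.1. This gives (7) and preserves (8). □

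Here $r(\mathcal I)=(K-1)m$. The power of $r$ in (1) is therefore optimal for overlap alone and, when $K\ge4$, for ordering alone. It is also optimal in Theorem 3.3, since a smaller power there would improve (1). The construction takes $\varepsilon\to0$ and gives no bound on $\kappa_2(A)$.

*Remark* 4.3. A partition sweep cannot terminate finitely unless $A$ is block diagonal. Indeed, (6) gives $\det(\mathrm{Id}-Q)=\det A/\prod_k\det A_{I_kI_k}$. By Fischer's inequality, this is less than one in every other case, whereas nilpotency would make it equal to one.

## 5 Finite termination and its loss under enlargement

With overlap, finite termination is possible even when $\delta$ is as small as Theorem 3.3 allows. The construction uses the Schwarz–Christoffel map [15]

$$\psi(z)=c\int_0^z(1-w^K)^{-2/K}\,dw,$$

where $c>0$ is chosen so that $\psi(1)=1$. It maps the closed unit disk onto the polygon with vertices $\omega^j$. Termwise integration gives $\psi(z)=z\varphi(z^K)$, where

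$$\varphi(w)=\sum_{j\ge0}a_jw^j,\qquad a_j=\frac{c}{Kj+1}\binom{j+2/K-1}{j}.$$

In particular,

$$a_j>0,\qquad \sum_ja_j=1,\qquad a_j=O_K(j^{-1-\alpha}). \tag{13}$$

Writing a point of a polygon as an average of its vertices, as below, is a standard dilation technique; compare [16].

**Lemma 5.1** (A nilpotent Gram cycle). *Let $r\ge2$, let $N$ be the $r\times r$ lower shift, and put $\Phi=\varphi(N)$. There is a real positive semidefinite $K\times K$ block matrix $G$ with*

$$G_{kk}=\mathrm{Id},\qquad G_{k+1,k}=\Phi\quad(1\le k<K),\qquad G_{1K}=N\Phi .$$

*For $x=r^{-1/2}\mathbf 1$, the number $\mu_r=x^\top N\Phi^Kx$ satisfies $0<\mu_r<1$ and $1-\mu_r=O_K(r^{-\alpha})$.*

*Proof* For $|\zeta|=1$, write $\psi(\zeta)=\sum_{j=0}^{K-1}\beta_j(\zeta)\omega^j$ with continuous weights $\beta_j\ge0$ that sum to one. Barycentric coordinates in a fixed triangulation provide such weights. With $\zeta=e^{i\theta}$, define

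$$(G_{kl})_{ab}=\operatorname{Re}\frac1{2\pi}\int_0^{2\pi}\sum_j\beta_j(\zeta)\,(\omega^j/\zeta)^{k-l}\,\zeta^{-K(a-b)}\,d\theta .$$

This is the real part of an average of matrices $uu^*$, where $u_{(k,a)}=(\omega^j/\zeta)^k\zeta^{-Ka}$. Hence $G\succeq0$.

The sum $\sum_j\beta_j(\zeta)(\omega^j/\zeta)^{k-l}$ takes the following values:

- $1$ if $k=l$;
- $\psi(\zeta)/\zeta=\varphi(\zeta^K)$ if $k=l+1$;
- $\zeta^{K-1}\psi(\zeta)=\zeta^K\varphi(\zeta^K)$ if $(k,l)=(1,K)$.

Taking Fourier coefficients gives the stated blocks.

Finally, $x^\top N^jx=(1-j/r)_+$, so

$$\mu_r=\sum_{j_1,\dots,j_K\ge0}a_{j_1}\cdots a_{j_K}\Big(1-\frac{1+j_1+\dots+j_K}{r}\Big)_+\in(0,1).$$

Subadditivity of $s\mapsto\min\{1,s\}$, together with (13) and $0<\alpha<1$, yields

$$1-\mu_r\le\frac1r+K\sum_ja_j\min\{1,j/r\}=O_K(r^{-\alpha}).\qquad\square$$

**Theorem 5.2** (One index destroys finite termination). *For each $K\ge3$ there is a constant $C_K$ with the following property. For every $r\ge2$, there exist an SPD matrix $A$ of order $Kr$ with $\kappa_2(A)\le Kr^\alpha$, a cover with $K$ pairwise disjoint complements of size $r$, and an index $i\in J_1$ such that*

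$$Q^r\ne0,\qquad Q^{r+1}=0,\qquad g(I_1\cup\{i\},I_2,\dots,I_K)\le C_Kr^{-\alpha}.$$

*Here $Q$ is the sweep over the original cover.*

*Proof* Take $G$ from Lemma 5.1, and set

$$t=1-r^{-\alpha},\qquad H=tG+(1-t)\mathrm{Id},\qquad A=H^{-1}.$$

A positive semidefinite matrix with $K$ identity diagonal blocks has norm at most $K$. Thus $r^{-\alpha}\mathrm{Id}\preceq H\preceq K\,\mathrm{Id}$, which proves the bound on $\kappa_2(A)$.

Let $J_k$ be the $k$th group of $r$ indices. By (2),

$$B=t^{K-1}\Phi^{K-1},\qquad M=t^KN\Phi^K .$$

The matrix $\Phi$ is invertible and commutes with $N$. Hence $B$ is invertible and $M^{r-1}\ne0=M^r$. The outer factors in (3) have full rank, so $Q^r\ne0=Q^{r+1}$.

Put $\mu=x^\top Mx=t^K\mu_r>0$ and $v=Mx-\mu x$. Then $v\perp x$, and $v\ne0$ because $M$ is nilpotent. Change coordinates orthogonally within $J_1$ so that $v$ is a multiple of some $e_i$. This preserves $H_{J_1J_1}=\mathrm{Id}$ and all the properties proved so far.

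By (2), adding $i$ to $I_1$ deletes row and column $i$ of $M$. Since $x_i=0$ and $Mx=\mu x+v$, the remaining matrix has the eigenvalue $\mu$. The new gap is at most
$$1-\mu\le Kr^{-\alpha}+1-\mu_r=O_K(r^{-\alpha}).\qquad\square$$

By (3), $r+1$ is the largest possible nilpotency index when $|J_1|=r$. The theorem also shows that (1) is sharp in both of its parameters.

**Corollary 5.3** (Worst-case law). *For an integer $r\ge1$ and a real $\kappa\ge1$, let $\Lambda_K(r,\kappa)$ be the supremum of $g(\mathcal I)/g(\mathcal I')$ over SPD matrices with $\kappa_2(A)\le\kappa$, $K$-block covers with $r(\mathcal I)\le r$, and their redesigns $\mathcal I'$. For each $K\ge3$ there is $c_K'>0$ such that*

$$c_K'\min\{r^{1-2/K},\kappa\}\le\Lambda_K(r,\kappa)\le12K^5\min\{r^{1-2/K},\kappa\}.$$

*Proof* The upper bound is Corollary 3.4. Put $r'=\min\{r,\lfloor(\kappa/K)^{1/\alpha}\rfloor\}$. If $r'\ge2$, Theorem 5.2 gives
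$$\Lambda_K\ge\frac{(r')^\alpha}{C_K}\ge\frac{\min\{r^\alpha,\kappa\}}{2KC_K}.$$
Otherwise $\min\{r^\alpha,\kappa\}\le2K$. In that case $\Lambda_K\ge1$ suffices, as shown by $A=\mathrm{Id}$, singleton complements, and $\mathcal I'=\mathcal I$. □

## 6 Realization of arbitrary overlap and ordering tables

Fix a number $h\ge1$ of overlap levels. A *design* is a pair $D=(\sigma,\ell)$, where $\sigma$ is an order and $\ell\in\{1,\dots,h\}^K$. Given chains of blocks $I_k^1\subsetneq\dots\subsetneq I_k^h$, the design sweeps through the blocks $I_k^{\ell_k}$ in the order $\sigma$. Let $\mathcal L_D$ be its inverse-error operator. Two designs are *equivalent* if they have the same levels and equivalent orders.

It is convenient to work first with abstract subspaces. A *configuration* is a finite-dimensional Euclidean space with $K$ chains $W_k^1\supseteq\dots\supseteq W_k^h$. Its *value* at $(\sigma,\ell)$ is the spectral radius of the product of the orthogonal projectors onto the $W_k^{\ell_k}$, taken in the order $\sigma$. We use three facts.

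- The value of a direct sum of configurations is the maximum of their values.
- The value of a tensor product is the product of their values.
- Every constant $s\in[0,1]$ is the value of a configuration. Take $K$ lines, the same at all levels, spanned by unit vectors with pairwise inner products $s^{1/K}$.

**Lemma 6.1** (Separation of designs). *If $D$ and $D'$ are inequivalent, there are configurations with value $0$ at $D'$ and value arbitrarily close to $1$ at $D$.*

*Proof* Apply Lemma 5.1 with three blocks, and write $G_{kl}=U_k^\top U_l$. Each $U_k$ has orthonormal columns. Let $X,Y,Z$ be their ranges, with projectors $P_X,P_Y,P_Z$. Set $u=U_1x$ and $X'=\operatorname{span}(u)\subset X$. Since $U_1^\top P_ZP_YU_1=N\Phi^3$,

$$\rho(P_ZP_YP_X)=0,\qquad\rho(P_ZP_YP_{X'})=\langle P_Yu,P_Zu\rangle=\mu_r . \tag{14}$$

As $r\to\infty$, we have $\mu_r\to1$. It follows that $\|u-P_Yu\|\to0$ and $\|u-P_Zu\|\to0$, and therefore

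$$\rho(P_XP_YP_XP_Z)=\|P_YP_XP_Z\|^2\to1 . \tag{15}$$

Write $D=(\sigma,\ell)$ and $D'=(\sigma',\ell')$. In each case below, all unspecified subspaces are the whole space.

*Case 1: $\ell_k'>\ell_k$ for some $k$.* Work in $\mathbb R$, and set $W_k^j=\{0\}$ for $j>\ell_k$. The values at $D'$ and $D$ are $0$ and $1$.

*Case 2: $\ell_k'<\ell_k$ for some $k$.* Set $W_k^j=X$ for $j<\ell_k$ and $W_k^j=X'$ for $j\ge\ell_k$. Assign $Y$ and $Z$ to two other labels at all levels. All orders of three projectors are equivalent, so (14) gives the values $0$ and $\mu_r$.

*Case 3: $\ell=\ell'$.* The two orders define different undirected cycles. Hence some labels $a,b$ are cyclically adjacent in $\sigma'$ but not in $\sigma$. Assign $X$ to both. Each of the two arcs of $\sigma$ between $a$ and $b$ contains another label. Assign $Y$ to a label in one arc and $Z$ to a label in the other. In $\sigma'$, the two copies of $P_X$ merge, and the value is $0$ by (14). In $\sigma$, the value is given by (15). □

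**Theorem 6.2** (SPD realization of arbitrary certificate tables). *Let $K\ge3$ and $h\ge1$, and let $f$ map the designs to $[0,1)$. The following are equivalent.*

*(i) The function $f$ is constant on equivalence classes.*

*(ii) For some $n$, there exist an SPD matrix of order $n$ and strictly increasing chains of nonempty proper blocks $I_k^j$, with $\bigcup_kI_k^1=[n]$, such that $\rho(\mathcal L_D)=f(D)$ for every design $D$.*

*Proof* Section 2.1 shows that (ii) implies (i). Assume (i), and choose $t\in(0,1)$ with $t^K>\max\sqrt f$.

Fix a design $D$. For each inequivalent $D'$, take a configuration from Lemma 6.1, and form their tensor product. An empty product is the constant configuration $1$. The result has value $0$ outside the class of $D$, and its value on that class can be made larger than $t^{-K}\sqrt{f(D)}$. Tensoring with a constant configuration makes this value exactly $t^{-K}\sqrt{f(D)}$. The direct sum over all classes then has value $t^{-K}\sqrt f$ at every design.

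Add one more direct summand, in which the $K$ chains are mutually orthogonal, strictly decreasing, and nonzero. Its value is zero. After this addition, all chains are strictly decreasing and nonzero, and the values are unchanged.

For each $k$, choose an orthonormal basis of $W_k^1$ that contains a basis of every $W_k^j$. Let $G$ be the Gram matrix of these $K$ bases listed one after another, and let $n$ be its order. Set

$$H=tG+(1-t)\mathrm{Id}\succ0,\qquad A=H^{-1}.$$

Let $J_k^j$ index those vectors of the $k$th basis that span $W_k^j$, and put $I_k^j=[n]\setminus J_k^j$. The sets $J_k^1$ are pairwise disjoint, so these blocks have the required properties.

For any design, the diagonal blocks of $H$ in (2) are identities. Each of the $K$ other factors is $t$ times a cross-Gram matrix of orthonormal bases. The cyclic product of those cross-Gram matrices has the same nonzero eigenvalues as the product of the corresponding projectors. Hence $\rho(M)=t^K\cdot t^{-K}\sqrt{f(D)}$, and (3) gives $\rho(\mathcal L_D)=f(D)$. □

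For example, as one block of a three-block cover grows, the sweep can alternate any prescribed number of times between finite termination and the factor $0.999$. The theorem also shows that, in unrestricted dimension, the factors of all inequivalent designs place no constraint on the factor of a given one. The matrices produced by the proof are large, and (1) shows that large ratios between gaps require large dimensions when $K$ is fixed.

## 7 Conclusion

For each fixed $K\ge3$, the largest loss of spectral gap caused by enlarging and reordering blocks has order $\min\{r^{1-2/K},\kappa_2(A)\}$. One added index attains this order. Without a bound on the dimension, the certificate obeys no law across orderings and nested overlaps beyond rotation and reversal.

These results bear on certificate-guided design. By Lemma 2.1(d), every order of a cover has $\|Q^s\|_A>1/2$ for $s<1/(3\delta)$. By Lemma 2.1(a), every redesign has $\|Q^s\|_A\le e^{-1}$ once $s\ge K(K+1)/\delta$. A certificate with $g\gg\delta$ therefore describes a rate that the worst-case error can show only after a transient of at least order $1/\delta$. Comparing $g$ with $\delta$ detects this situation, and Theorem 3.3 limits the discrepancy. The optimal dependence of the constants on $K$ remains open.
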